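\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Traces of matrix functions under low-rank updates:\\ A universal inequality on the numerical range\\ and dimension-free error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

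\begin{document}
\maketitle

\begin{abstract}
This work studies how much the trace of a matrix function can change under a low-rank update, and how accurately the change can be computed. If the numerical ranges of $A$ and $A+R$ lie in a compact convex set $\Omega$ and $f$ is analytic on $\Omega$, we prove that
\[
|\tr f(A+R)-\tr f(A)|\le 20\rank(R)\int_{\partial\Omega}|f'(z)|\,|\mathrm dz|.
\]
The matrices need not be normal, and the constant depends neither on their size nor on the shape of $\Omega$. We deduce dimension-free error bounds for polynomial and rational Krylov approximations of the trace update, in terms of best $L^1$ approximation of $f'$. For real $f$, Hermitian matrices with spectra in a given interval, and positive semidefinite updates, we determine exactly the smallest worst-case error achievable by deterministic algorithms with $m$ adaptively chosen block products or shifted solves. Finally, we obtain error bounds for divide-and-conquer computations of $\tr f(A)$ when $A$ is banded or has hierarchical low-rank structure, without assuming symmetry.
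\end{abstract}

\section{Introduction}

Log-determinants, the Estrada index of a network~\cite{EH}, and the von Neumann entropy~\cite{BRS} are all of the form $\tr f(A)$ for a matrix $A\in\C^{n\times n}$. In this paper we consider the change
\[
\tau(f):=\tr f(A+R)-\tr f(A)
\]
caused by a matrix $R$ of low rank. This quantity measures, for example, the effect of adding an edge to a network~\cite{MT}. It is also the building block of divide-and-conquer (D\&C) methods for the trace of a function of a banded or hierarchically semiseparable (HSS) matrix~\cite{CKM}.

The whole update $f(A+R)-f(A)$ can be approximated by projection onto polynomial or rational Krylov subspaces~\cite{BKS,BCKS}. After $m$ polynomial steps the result is exact for $f\in\Pi_m$, the polynomials of degree at most $m$. Cortinovis, Kressner, and Massei~\cite{CKM} discovered that the trace of this approximation is exact on $\Pi_{2m}$ when $A$ and $R$ are symmetric. They bound its error by
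\begin{equation}\label{eq:old}
4n\min_{p\in\Pi_{2m}}\ \max_{x\in\E}|f(x)-p(x)|,
\end{equation}
where the interval $\E$ contains the spectra of $A$ and $A+R$; see~\cite[Theorem 3]{CKM} and its later use in~\cite{MT}. Their experiments show no such acceleration for nonsymmetric matrices or for rational Krylov subspaces. Bounds of the form ``$n$ times a uniform approximation error'' also appear in the analysis of probing methods~\cite{FSS,BRS}. This leaves open which approximation problem actually governs the trace, whether it does so for nonsymmetric matrices, and whether another algorithm could do better.

For Hermitian matrices there is a classical tool. The trace formula of Lifshits and Krein~\cite{Lifshits,Krein}, combined with eigenvalue interlacing, gives $|\tau(f)|\le\rank(R)\int_\E|f'|\dd x$. For general matrices there is no interlacing: changing one entry of a nilpotent Jordan block moves all $n$ eigenvalues to the unit circle. Trace formulas have been extended to contractions and dissipative operators, where the underlying set is a disk or a half-plane; see~\cite{MNP} and the references therein. For arbitrary operators, Langer~\cite{Langer} expressed $\tau(f)$ as a contour integral of $f'$ against the logarithm of the perturbation determinant. This logarithm, however, admits no uniform bound near the boundary of the numerical range.

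Our main result, Theorem~\ref{thm:main}, shows that the Hermitian inequality nevertheless extends to all matrices, with an absolute constant, once the interval is replaced by the boundary of a convex set containing both numerical ranges. It plays the role for $\tau(f)$ that the theorem of Crouzeix~\cite{Crouzeix,CP} plays for $\|f(A)\|_2$. We are not aware of an earlier inequality of this kind for general convex sets. The proof does not use~\cite{Crouzeix,CP}. It shows that the logarithm of the perturbation determinant has bounded mean oscillation with respect to \emph{interior} harmonic measure, uniformly over all convex sets. For a set with smooth boundary, the inequality can be reversed for every $f$, up to a constant depending on the set (Proposition~\ref{prop:sharp}).

For computing traces, we obtain the following results.
\begin{itemize}
\item For arbitrary matrices and poles outside $\Omega$, the error of an orthogonal Krylov projection is bounded by $40\rank(R)$ times a best $L^1$ approximation error of $f'$ (Theorem~\ref{thm:conv}). The factor $n$ in~\eqref{eq:old} disappears. With the same number of products or solves as the algorithm used in~\cite{CKM}, the denominator in this approximation problem may have twice the degree, also in the non-Hermitian case.
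\item For Hermitian $A$, positive semidefinite $R$, and real $f$, an $L^1$ approximation error of $f'$ gives the \emph{exact} optimal worst-case error among all deterministic algorithms based on products and shifted solves (Theorem~\ref{thm:minimax}). For non-Hermitian matrices we prove less: among methods based on polynomial Krylov sequences, our geometric convergence rate for rank-one updates is optimal (Proposition~\ref{prop:rate}).
\item The error bounds for D\&C methods become proportional to the number of diagonal blocks (Theorems~\ref{thm:dc} and~\ref{thm:split}). For the entropy of a Hermitian banded matrix with spectrum in $[0,1]$, the splitting method of~\cite{CKM}, with blocks $2m$ times the bandwidth, has error $\mathcal O(nm^{-3})$, and this order is attained. The bound from~\cite{CKM} is of order $nm^{-2}$.
\end{itemize}

Section~\ref{sec:ineq} contains the trace inequality and Section~\ref{sec:krylov} applies it to Krylov subspace methods. Lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:dc} treats banded and hierarchical matrices, and Section~\ref{sec:concl} concludes. All statements refer to exact arithmetic.

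\section{A trace inequality on the numerical range}\label{sec:ineq}

We write $W(A):=\{x^*Ax:\|x\|_2=1\}$ for the numerical range. Throughout, $\Omega\subset\C$ is compact and convex, and ``analytic on $\Omega$'' means analytic in a neighborhood of $\Omega$. We set
\[
\|g\|_{L^1(\partial\Omega)}:=\int_{\partial\Omega}|g(z)|\,|\mathrm dz|,
\]
where the boundary of a segment is traversed twice. For an interval $\E=[\alpha,\beta]$, $\alpha<\beta$, the symbol $\|\cdot\|_{L^1(\E)}$ has its usual meaning.

\begin{theorem}\label{thm:main}
Let $A,R\in\C^{n\times n}$ satisfy $W(A)\cup W(A+R)\subseteq\Omega$, and let $f$ be analytic on $\Omega$. Then
\[
|\tr f(A+R)-\tr f(A)|\le20\rank(R)\,\|f'\|_{L^1(\partial\Omega)}.
\]
\end{theorem}

By the Hahn--Banach theorem, this is equivalent to a trace formula $\tau(f)=\int_{\partial\Omega}f'\eta\dd z$ with a complex-valued function $\eta$, independent of $f$, such that $|\eta|\le20\rank(R)$.

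\subsection{The perturbation determinant}

Let $R=BC^*$ with $B,C\in\C^{n\times\ell}$, and set $M(z):=C^*(zI-A)^{-1}B$. By convexity, $W(A+tR)\subseteq\Omega$ for $t\in[0,1]$. Hence
\[
\det(I-tM(z))=\frac{\det(zI-A-tR)}{\det(zI-A)}\ne0,\qquad z\notin\Omega,
\]
and the function
\begin{equation}\label{eq:h}
h(z):=-\int_0^1\tr\big(M(z)(I-tM(z))^{-1}\big)\dd t
\end{equation}
is the analytic logarithm of $\det(I-M(z))$ on $\C\setminus\Omega$ that vanishes at infinity. The residue theorem and integration by parts give the classical formula~\cite{Langer}
\begin{equation}\label{eq:contour}
\tau(f)=\frac1{2\pi\ii}\oint_\gamma fh'\dd z=-\frac1{2\pi\ii}\oint_\gamma f'h\dd z
\end{equation}
for a contour $\gamma$ that closely surrounds $\Omega$.

Suppose now that $A$ and $A+R$ are Hermitian with spectra in $\E$, and that $R$ has at most $\ell_+$ positive and $\ell_-$ negative eigenvalues. The \emph{spectral shift function} $\eta(x)$ is the number of eigenvalues of $A+R$ larger than $x$, minus the corresponding number for $A$. For every absolutely continuous $f$ we have
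\begin{equation}\label{eq:krein}
\tau(f)=\int_\E f'\eta\dd x,\qquad h(z)=-\int_\E\frac{\eta(x)}{z-x}\dd x,\qquad-\ell_-\le\eta\le\ell_+,
\end{equation}
where the inequalities express interlacing. Thus Theorem~\ref{thm:main} holds with constant $1/2$ for $\Omega=\E$. This value is attained by $1\times1$ matrices and $f(z)=z$.

\subsection{Estimates for a diagonal entry of the resolvent}

The following lemma is our substitute for interlacing. We write $d(z):=\dist(z,\Omega)$.

\begin{lemma}\label{lem:resolvent}
Let $W(X)\subseteq\Omega$, let $e$ be a unit vector, and set $G(z):=e^*(zI-X)^{-1}e$. For $z,z_0\notin\Omega$, the number $\overline{G(z)}$ is a positive multiple of an element of $z-\Omega$, and
\begin{equation}\label{eq:harnack}
\big|\log|G(z)|-\log|G(z_0)|\big|\le\log\Big(2+\frac{|z-z_0|^2}{d(z)d(z_0)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $x:=(zI-X)^{-1}e$ we have $\overline{G(z)}=x^*(zI-X)x=\|x\|_2^2(z-\lambda)$ with $\lambda\in W(X)$. This proves the first claim and shows that $\|x\|_2^2\le|G(z)|/d(z)$. In the same way, $y:=(z_0I-X)^{-*}e$ satisfies $\|y\|_2^2\le|G(z_0)|/d(z_0)$. The resolvent identity reads $G(z)-G(z_0)=(z_0-z)y^*x$, and therefore
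\[
|G(z)-G(z_0)|^2\le\kappa\,|G(z)|\,|G(z_0)|,\qquad\kappa:=\frac{|z-z_0|^2}{d(z)d(z_0)}.
\]
For $t:=|G(z)/G(z_0)|$ this implies $(t-1)^2\le\kappa t$, that is, $t+1/t\le2+\kappa$.
\end{proof}

Note that~\eqref{eq:harnack} involves the Euclidean distance $|z-z_0|$ even when the two points lie on opposite sides of a long and thin set $\Omega$. This is why the final constant does not depend on the shape of $\Omega$.

\subsection{Estimates for harmonic measure}

In this subsection, $\Omega$ has nonempty interior and a smooth (that is, $C^\infty$) boundary $\Gamma$. For $\zeta\in\Gamma$, let $P_{\rm i}(a,\zeta)$ and $P_{\rm e}(z,\zeta)$ denote the Poisson kernels, with respect to arc length, of the interior of $\Omega$ and of its exterior in the Riemann sphere. We first dominate the interior kernel by an average of exterior ones. Area measure is denoted by $\mathrm dS$.

\begin{lemma}\label{lem:poisson}
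Let $a$ be an interior point of $\Omega$ and $\delta:=\dist(a,\Gamma)$. Then
\[
P_{\rm i}(a,\zeta)\le\frac{16}{\pi}\int_{\C\setminus\Omega}P_{\rm e}(z,\zeta)\,\frac{\delta}{|z-a|^3}\dd S(z),\qquad\zeta\in\Gamma.
\]
\end{lemma}

\begin{proof}
Set $\rho:=|\zeta-a|$. Let $g$ be the Green function of the interior with singularity $-\log|z-a|$, so that $2\pi P_{\rm i}(a,\zeta)$ is its inward normal derivative at $\zeta$. Let $a^*$ be the mirror image of $a$ in the tangent line at a point of $\Gamma$ nearest to $a$. Comparison with the Green function of the corresponding half-plane gives
\[
g(z)\le\log\frac{|z-a^*|}{|z-a|}\le\frac{2\delta}{|z-a|}\le\frac{4\delta}{\rho}\qquad\text{for }z\in\Omega,\ |z-\zeta|\le\rho/2.
\]
These points $z$ lie in a half-disk with center $\zeta$ and radius $\rho/2$. By the maximum principle, $g$ is bounded there by $4\delta/\rho$ times the harmonic measure of the circular arc of the half-disk. On the inward normal, at distance $t$ from $\zeta$, this harmonic measure equals $\frac4\pi\arctan(2t/\rho)$. Letting $t\to0$ yields
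\begin{equation}\label{eq:Pi}
P_{\rm i}(a,\zeta)\le\frac{16\,\delta}{\pi^2\rho^2}.
\end{equation}

The exterior of $\Omega$ contains the open half-plane beyond the tangent at $\zeta$. Comparing Green functions again, $P_{\rm e}(z,\zeta)\ge\cos\theta/(\pi t)$ on this half-plane, where $t=|z-\zeta|$ and $\theta$ is the angle between $z-\zeta$ and the outward normal. Since $|z-a|\le t+\rho$, the integral in the lemma is at least
\[
\int_{-\pi/2}^{\pi/2}\int_0^\infty\frac{\cos\theta}{\pi t}\,\frac{\delta}{(t+\rho)^3}\,t\dd t\dd\theta=\frac{\delta}{\pi\rho^2}.
\]
Together with~\eqref{eq:Pi}, this proves the claim.
\end{proof}

We also need a quantitative form of the duality between $H^1$ and BMO. Let $P_-$ be the orthogonal projector onto the complement of the Hardy space $H^2$ in $L^2$ of the unit circle. For a bounded function $u$, let $H_u:g\mapsto P_-(ug)$ be the Hankel operator on $H^2$. Nehari's theorem states that $\|H_u\|=\dist_{L^\infty}(u,H^\infty)$; see~\cite{Peller}. A theorem of Bonsall~\cite{Bonsall}, with the constant obtained by Treil~\cite{Treil}, states that
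\begin{equation}\label{eq:treil}
\|H_u\|\le2\sqrt{\mathrm e}\,\sup_{|a|<1}\|H_uk_a\|_{L^2},\qquad k_a(z):=\frac{\sqrt{1-|a|^2}}{1-\bar az},
\end{equation}
where the $L^2$ norm is taken with respect to normalized arc length.

\begin{lemma}\label{lem:bmo}
Let $u:\Gamma\to\R$ be continuous. Suppose that for every interior point $a$ there is $c\in\R$ with $\int_\Gamma(u-c)^2P_{\rm i}(a,\zeta)\,|\mathrm d\zeta|\le\Lambda^2$. Then every $g$ analytic on $\Omega$ satisfies
\[
\Big|\oint_\Gamma ug\dd z\Big|\le\sqrt{2\mathrm e}\,\Lambda\,\|g\|_{L^1(\partial\Omega)}.
\]
\end{lemma}

\begin{proof}
A conformal map $\psi$ from the unit disk onto the interior of $\Omega$ preserves harmonic measure, and replacing $g$ by $(g\circ\psi)\psi'\in H^1$ preserves both integrals. We may therefore work on the disk. Let $u_-:=P_-u$, extended harmonically. Then $H_uk_a=(u_--u_-(a))k_a$, and $|k_a|^2$ is the Poisson kernel at $a$. We have $u-u(a)=2\re(u_--u_-(a))$, and $(u_--u_-(a))^2$ has mean zero with respect to $|k_a|^2$. It follows that
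\[
2\|H_uk_a\|_{L^2}^2=\|(u-u(a))k_a\|_{L^2}^2\le\Lambda^2.
\]
By~\eqref{eq:treil} and Nehari's theorem, the distance from $u$ to $H^\infty$ is at most $\sqrt{2\mathrm e}\,\Lambda$. Subtracting an element of $H^\infty$ from $u$ does not change $\oint ug\dd z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The set $\Omega$ is a Hausdorff limit of smoothly bounded convex sets that contain it in their interior, and the arc length measures of their boundaries converge weakly to that of $\partial\Omega$. Hence we may assume that $\Gamma=\partial\Omega$ is smooth and that both numerical ranges lie in the interior of $\Omega$. In particular,~\eqref{eq:contour} holds with $\gamma=\Gamma$.

\paragraph{Step 1: Splitting the logarithm.}
Let $\ell:=\rank(R)$ and choose an orthonormal basis whose last $n-\ell$ vectors span the kernel of $R$. In this basis, let $A_j$ and $\widetilde A_j$ be obtained from $A$ and $A+R$ by deleting the first $j$ rows and columns. Then $A_\ell=\widetilde A_\ell$. By Cramer's rule, the functions
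\[
G_j(z):=\frac{\det(zI-A_j)}{\det(zI-A_{j-1})},\qquad\widetilde G_j(z):=\frac{\det(zI-\widetilde A_j)}{\det(zI-\widetilde A_{j-1})},\qquad j=1,\dots,\ell,
\]
are of the form considered in Lemma~\ref{lem:resolvent}. Moreover, $\det(I-M)=\prod_jG_j/\widetilde G_j$.

Let $\Omega_0$ be the convex hull of $W(A)\cup W(A+R)$. For $z\notin\Omega_0$, the set $z-\Omega_0$ lies in an open half-plane whose boundary passes through the origin. Lemma~\ref{lem:resolvent}, applied to $\Omega_0$, thus shows that $G_j/\widetilde G_j$ omits $(-\infty,0]$. Its principal logarithm $h_j$ is analytic outside $\Omega_0$ and vanishes at infinity, so $h=h_1+\dots+h_\ell$. Fix $j$ and write $h_j=u+\ii v$. Then $|v|\le\pi$ and, by~\eqref{eq:harnack},
\begin{equation}\label{eq:u}
|u(z)-u(z_0)|\le2\log\Big(2+\frac{|z-z_0|^2}{d(z)d(z_0)}\Big),\qquad z,z_0\notin\Omega.
\end{equation}

\paragraph{Step 2: Oscillation seen from outside.}
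For $z\notin\Omega$, the analytic function $(h_j-h_j(z))^2$ has mean zero with respect to $P_{\rm e}(z,\cdot)$. Taking real parts shows that $u$ and $v$ have the same variance with respect to this density. As $|v|\le\pi$, we get
\begin{equation}\label{eq:ext}
\int_\Gamma(u-c)^2P_{\rm e}(z,\zeta)\,|\mathrm d\zeta|\le\pi^2+(u(z)-c)^2\qquad\text{for every }c\in\R.
\end{equation}

\paragraph{Step 3: Oscillation seen from inside.}
Let $a$, $\delta$, and $a^*$ be as in Lemma~\ref{lem:poisson} and its proof, so that $d(a^*)=\delta$ and $|a-a^*|=2\delta$. Choose $c:=u(a^*)$. Lemma~\ref{lem:poisson} and~\eqref{eq:ext} give
\begin{equation}\label{eq:int}
\int_\Gamma(u-c)^2P_{\rm i}(a,\zeta)\,|\mathrm d\zeta|\le\frac{16}\pi\int_{\C\setminus\Omega}\big(\pi^2+(u(z)-u(a^*))^2\big)\frac{\delta}{|z-a|^3}\dd S(z).
\end{equation}
The ray from $a$ in direction $\theta$ meets $\Gamma$ at a distance $y\delta$, where $y=y(\theta)\ge1$. We parametrize its exterior part by $z=a+\mathrm e^{\ii\theta}y\delta/\sigma$ with $0<\sigma<1$. Then $\delta|z-a|^{-3}\dd S=y^{-1}\dd\sigma\dd\theta$. The tangent line at the point where the ray meets $\Gamma$ has distance at least $\delta$ from $a$. By similar triangles and the triangle inequality,
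\[
d(z)\ge\delta\,\frac{1-\sigma}\sigma,\qquad|z-a^*|\le\delta\,\frac{y+2\sigma}\sigma.
\]
Since $2\sigma(1-\sigma)+(y+2\sigma)^2\le(y+2)^2\le9y^2$, inequality~\eqref{eq:u} yields
\[
|u(z)-u(a^*)|\le2\log\frac{9y^2}{\sigma(1-\sigma)}.
\]
On $(0,1)$, the function $-\log(\sigma(1-\sigma))$ has mean $2$ and variance $4-\pi^2/3$. For fixed $\theta$, the integral over $\sigma$ in~\eqref{eq:int} is therefore at most
\[
\frac1y\Big(\pi^2+4\big(2+2\log(3y)\big)^2+4\big(4-\pi^2/3\big)\Big).
\]
This expression decreases for $y\ge1$, because $2+2\log(3y)>4$. Its value at $y=1$ is $83.17\ldots<84$. Hence~\eqref{eq:int} is bounded by $\frac{16}\pi\cdot2\pi\cdot84<52^2$.

\paragraph{Step 4: Conclusion.}
We apply Lemma~\ref{lem:bmo} to $u$ with $\Lambda=52$ and use $|v|\le\pi$:
\[
\frac1{2\pi}\Big|\oint_\Gamma f'h_j\dd z\Big|\le\frac{52\sqrt{2\mathrm e}+\pi}{2\pi}\,\|f'\|_{L^1(\partial\Omega)}\le20\,\|f'\|_{L^1(\partial\Omega)}.
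\]
Summing over $j$ in~\eqref{eq:contour} completes the proof. \qed

\begin{remark}
For a disk, $\bar h_j$ extends analytically from $\Gamma$ to the interior. Then $h_j$ can be replaced by $2\ii v$ in Step 4, and the constant becomes $1$. Note also that the proof only uses that the two matrices have a common compression of codimension $\ell$. In particular, if $W(X)\subseteq\Omega$, $a\in\Omega$, and $X'$ is obtained from $X$ by deleting its first row and column, then
$|\tr f(X)-\tr f(X')-f(a)|\le20\|f'\|_{L^1(\partial\Omega)}$.
\end{remark}

\subsection{A reverse inequality}

The next result shows that, for smoothly bounded sets, the $L^1$ norm of $f'$ cannot be replaced by an essentially smaller quantity.

\begin{proposition}\label{prop:sharp}
Let $\Omega$ have nonempty interior and smooth boundary. There is $c_\Omega>0$ such that, for every $f$ analytic on $\Omega$, there exist $A$ and $R$ with $\rank(R)\le2$, $W(A)\cup W(A+R)\subseteq\Omega$, and
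$|\tau(f)|\ge c_\Omega\|f'\|_{L^1(\partial\Omega)}$.
\end{proposition}

\begin{proof}
We assume that $f$ is not constant. For a smooth real density $w$ on $\Gamma$, set $G_w(z):=\int_\Gamma w(\zeta)(z-\zeta)^{-1}|\mathrm d\zeta|$. We use two standard facts on single-layer potentials~\cite[Chapter 6]{Kress}. First, the exterior boundary values satisfy $\re(\nu G_w)=\pi(I+K)w$, where $\nu$ is the outward unit normal and $K$ is an integral operator with smooth kernel. Second, $I+K$ is invertible on $C(\Gamma)$. Consequently, $(I+K)^{-1}-I=-K+K(I+K)^{-1}K$ is bounded from $L^1$ to $L^\infty$. If $\varphi$ maps the exterior of $\Omega$ conformally onto the exterior of the unit disk, fixing infinity, then the probability density $w_0:=|\varphi'|/(2\pi)>0$ satisfies $G_{w_0}=\varphi'/\varphi$ and $\nu G_{w_0}=2\pi w_0$.

Let $F$ be analytic outside $\Omega$ and smooth up to $\Gamma$, with $F(\infty)=1$ and $\re F\ge1-\delta$. As $\re F$ has mean $1$ with respect to $w_0$, we have $\int_\Gamma|\re F-1|\,w_0\,|\mathrm d\zeta|\le2\delta$. Thus
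\[
w:=(I+K)^{-1}(2w_0\re F)=w_0+2w_0(\re F-1)+\mathcal O(\delta)
\]
is positive once $\delta\in(0,1/2)$ is small enough, depending only on $\Omega$. Fix such a $\delta$. The function $G_w/G_{w_0}-F$ has zero real part on $\Gamma$ and is real at infinity, so it vanishes. We have shown that $G_{w_0}F$ is the Cauchy transform of a probability measure on $\Gamma$.

The average of $\int_\Gamma|\re(\mathrm e^{\ii\theta}f'\dd\zeta)|$ over $\theta$ is $\frac2\pi\|f'\|_{L^1(\partial\Omega)}$. Hence there is a smooth $\chi:\Gamma\to[-1,1]$ with $|\oint f'\chi\dd\zeta|>\frac12\|f'\|_{L^1(\partial\Omega)}$. Define
\[
g(z):=\varepsilon\oint_\Gamma\frac{\chi(\zeta)}{z-\zeta}\dd\zeta,\qquad\varepsilon:=\frac{\delta\arccos(1-\delta)}{2\pi},\qquad F_1:=1-\delta+\delta\mathrm e^{-g/\delta},\qquad F_2:=\mathrm e^gF_1.
\]
By convexity, $\arg(\zeta-z)$ has total variation at most $2\pi$ along $\Gamma$, so $|\im g|\le2\pi\varepsilon$. It follows that $\re F_1\ge1-\delta$ and, by convexity of the exponential,
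\[
\re F_2\ge(1-\delta)\big((1-\delta)\mathrm e^{\re g}+\delta\mathrm e^{-(1-\delta)\re g/\delta}\big)\ge1-\delta.
\]
So there are two probability measures on $\Gamma$ whose Cauchy transforms have the quotient $\mathrm e^g$.

Approximate them weakly by finitely supported probability measures on $\Gamma$. The Cauchy transforms of these are $G_i(z)=e_i^*(zI-X_i)^{-1}e_i$, $i=1,2$, with diagonal $X_i$ and unit vectors $e_i$. Let $X_i'$ be the compression of $X_i$ to $e_i^\perp$. In suitable orthonormal bases, $A:=X_1'\oplus X_2$ and $A+R:=X_1\oplus X_2'$ differ in only one row and one column. Their perturbation determinant is $G_2/G_1$. By~\eqref{eq:contour}, $\tau(f)$ tends to $-\varepsilon\oint f'\chi\dd\zeta$ as the approximation is refined. The claim follows with $c_\Omega=\varepsilon/2$.
\end{proof}

\section{Krylov subspace methods for updating the trace}\label{sec:krylov}

We keep the assumption $W(A)\cup W(A+R)\subseteq\Omega$ and the factorization $R=BC^*$. Let $\mathcal K_m(A,B)$ be the column span of $[B,AB,\dots,A^{m-1}B]$, with $\mathcal K_0:=\{0\}$. We fix integers $m_1,m_2\ge0$ and polynomials $q_i\in\Pi_{m_i}$ without zeros in $\Omega$, and set
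\[
N:=m_1+m_2\ge1,\qquad Q:=q_1q_2.
\]
The zeros of $q_i$ are the finite poles, and $q_i=1$ gives a polynomial Krylov subspace. Algorithm~\ref{alg:trace} compresses $A$ and $A+R$ to one and the same subspace. The compressed matrices therefore inherit the assumptions of Theorem~\ref{thm:main}.

\begin{algorithm}[ht]
\caption{Orthogonal projection for approximating $\tr f(A+BC^*)-\tr f(A)$}\label{alg:trace}
\begin{algorithmic}[1]
\STATE Compute an orthonormal basis $U$ of $q_1(A)^{-1}\mathcal K_{m_1}(A,B)+q_2(A)^{-*}\mathcal K_{m_2}(A^*,C)$
\STATE Form $U^*AU$ and $U^*(A+BC^*)U$
\RETURN $\tau_U(f):=\tr f(U^*(A+BC^*)U)-\tr f(U^*AU)$
\end{algorithmic}
\end{algorithm}

Two choices of parameters are of particular interest.
\begin{itemize}
\item If $A$ and $R=BJB^*$ are Hermitian, take $m_1=m_2=m$, $q_1=q$, and $q_2=\bar q$, the polynomial with conjugated coefficients. The second subspace is then contained in the first, and $m$ steps give $N=2m$. For real data and real $q$, this is the approximation studied in~\cite{CKM}.
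\item In general, take $m_1=2m$ and $m_2=0$. This needs $2m$ block products or shifted solves. The nonsymmetric method in~\cite[Algorithm 1]{CKM} needs the same number for $m$ steps, as it works with both $A$ and $A^*$.
\end{itemize}
If two different nontrivial subspaces are used, forming $U^*AU$ generally requires additional products with $A$.

\subsection{Exactness and convergence of Algorithm~\ref{alg:trace}}

The exactness property is a condition on the derivative of $f$. The first half of its proof is the moment matching argument from model reduction~\cite{Grimme}.

\begin{theorem}\label{thm:exact}
If $f$ is analytic on $\Omega$ and $f'\in\Pi_{N-1}/Q$, then $\tau_U(f)=\tau(f)$.
\end{theorem}

\begin{proof}
For $z\notin\Omega$, set $T(z):=U(zI-U^*AU)^{-1}U^*$ and $M_U(z):=C^*T(z)B$. Define the residuals
\[
r_1(z):=B-(zI-A)T(z)B,\qquad r_2(z):=C^*-C^*T(z)(zI-A).
\]
From $T(zI-A)T=T$ we obtain
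\begin{equation}\label{eq:res}
M(z)-M_U(z)=r_2(z)(zI-A)^{-1}r_1(z).
\end{equation}
The matrix $Z(z):=I-(zI-A)T(z)$ is analytic outside $\Omega$, is bounded at infinity, and satisfies $Z(z)(zI-A)U=0$. Hence $r_1(z)=Z(z)\big(B-(zI-A)Y\big)$ for every $Y$ with columns in the span of $U$. With $j:=m_1-\deg q_1$, two admissible choices are
\[
Y=q_1(A)^{-1}\big(q_1(A)-q_1(z)I\big)(zI-A)^{-1}B\qquad\text{and}\qquad Y=\sum_{i=0}^{j-1}z^{-i-1}A^iB.
\]
They give $r_1(z)=q_1(z)Z(z)q_1(A)^{-1}B$ and $r_1(z)=z^{-j}Z(z)A^jB$. Thus $r_1/q_1$ is analytic outside $\Omega$ and $\mathcal O(z^{-m_1})$ at infinity. The same argument for the adjoint shows that $r_2/q_2$ is analytic outside $\Omega$ and $\mathcal O(z^{-m_2})$. By~\eqref{eq:res}, the function $(M-M_U)/Q$ is analytic outside $\Omega$ and $\mathcal O(z^{-N-1})$.

Let $h_U$ be defined by~\eqref{eq:h} with $M_U$ in place of $M$. Then
\[
h-h_U=-\int_0^1\tr\big((I-tM)^{-1}(M-M_U)(I-tM_U)^{-1}\big)\dd t,
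\]
so $(h-h_U)/Q$ has the same two properties. If $f'=p/Q$ with $p\in\Pi_{N-1}$, then $p\,(h-h_U)/Q$ is analytic outside $\Omega$ and $\mathcal O(z^{-2})$. Its integral over $\gamma$ vanishes, and~\eqref{eq:contour} gives $\tau(f)=\tau_U(f)$.
\end{proof}

For $Q=1$ and symmetric data we recover the exactness on $\Pi_{2m}$ from~\cite[Theorem 2]{CKM}. The theorem also identifies the rational counterpart of that property. For Hermitian data and a real $q$ with $m$ simple zeros $\xi_j$, the trace is exact for the functions $(z-\xi_j)^{-1}$ and, in addition, for $\log(z-\xi_j)$. The additional functions are logarithms, which is why they are not captured by rational approximation of $f$ itself.

\begin{theorem}\label{thm:conv}
Let $W(A)\cup W(A+R)\subseteq\Omega$, let $Q$ have no zeros in $\Omega$, and let $f$ be analytic on $\Omega$. Then
\[
|\tau(f)-\tau_U(f)|\le40\rank(R)\min_{r\in\Pi_{N-1}/Q}\|f'-r\|_{L^1(\partial\Omega)}.
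\]
If $A,R$ are Hermitian and $\Omega=\E$, it suffices that $f$ is absolutely continuous on $\E$, and
\[
|\tau(f)-\tau_U(f)|\le\rank(R)\min_{r\in\Pi_{N-1}/Q}\|f'-r\|_{L^1(\E)}.
\]
\end{theorem}

\begin{proof}
Every $r\in\Pi_{N-1}/Q$ has a primitive $g$ on a convex neighborhood of $\Omega$. By Theorem~\ref{thm:exact}, the error equals $\tau(f-g)-\tau_U(f-g)$. Theorem~\ref{thm:main} applies to each of the two terms and gives the first bound. In the Hermitian case, the error is $\int_\E(f'-r)(\eta-\eta_U)\dd x$, where $\eta_U$ is the spectral shift function of the compressed pair. Compression increases neither the number $\ell_+$ of positive nor the number $\ell_-$ of negative eigenvalues of $R$. By~\eqref{eq:krein}, $|\eta-\eta_U|\le\ell_++\ell_-=\rank(R)$.
\end{proof}

\subsection{Explicit bounds on an interval}

The following observation follows from partial fractions. Let $Q\in\Pi_N$ have no zeros in $\E$, and let $\mu$ be a finite signed measure on $\E$. Then
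\begin{equation}\label{eq:annihilate}
\mu\text{ annihilates }\Pi_{N-1}/Q\iff\frac1{Q(z)}\int_\E\frac{\mathrm d\mu(x)}{z-x}\text{ is analytic outside $\E$ and }\mathcal O(z^{-N-1}).
\end{equation}
Let $\omega$ map the exterior of $\E$ conformally onto the unit disk, with $\omega(\infty)=0$ and $\omega$ real on $\R\setminus\E$. Let $\xi_1,\dots,\xi_N$ be the zeros of $Q$, padded with $\infty$, and set
\[
\mathcal B(z):=\prod_{j=1}^N\frac{\omega(z)-\omega(\xi_j)}{1-\overline{\omega(\xi_j)}\,\omega(z)}.
\]
The next formula belongs to classical $L^1$ approximation theory~\cite{Akhiezer}; we include the short proof.

\begin{lemma}\label{lem:markov}
If $Q$ is real and $t\in\R\setminus\E$, then
\[
\min_{r\in\Pi_{N-1}/Q}\Big\|\frac1{t-\cdot}-r\Big\|_{L^1(\E)}=4\artanh|\omega(t)\mathcal B(t)|.
\]
\end{lemma}

\begin{proof}
The function $\omega\mathcal B$ is unimodular on both sides of $\E$. Along the upper side, it starts at $\pm1$ and its argument changes monotonically by $(N+1)\pi$. Hence $4\artanh(\omega\mathcal B)$ has imaginary part $\pm\pi$ there. It is therefore the Cauchy transform of a function $\chi:\E\to\{-1,1\}$ with exactly $N$ sign changes $x_1,\dots,x_N$. By~\eqref{eq:annihilate}, $\chi$ annihilates $\Pi_{N-1}/Q$. Every $r$ thus has an error of at least $|\int_\E\chi(x)(t-x)^{-1}\dd x|=4\artanh|\omega(t)\mathcal B(t)|$. Equality holds for the interpolant at $x_1,\dots,x_N$, because its error
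\[
\frac{Q(t)}{Q(x)(t-x)}\prod_{j=1}^N\frac{x-x_j}{t-x_j}
\]
has constant sign after multiplication by $\chi$.
\end{proof}

For example, let $f'(x)=\int(x-t)^{-1}\dd\mu(t)$ with a positive measure $\mu$ on $(-\infty,\alpha)$. For Hermitian data and $m$ poles with Blaschke product $\mathcal B_m$, Theorem~\ref{thm:conv} and Lemma~\ref{lem:markov} give
\[
|\tau(f)-\tau_U(f)|\le4\rank(R)\int\artanh\big(|\omega(t)|\,|\mathcal B_m(t)|^2\big)\dd\mu(t).
\]
The Blaschke product enters squared. In the bound for the full update of a Markov function in~\cite[Theorems 4.5 and 4.6]{BCKS}, it enters to the first power.

\section{Lower bounds}\label{sec:lower}

\subsection{The exact optimal error in the Hermitian case}

Fix $\E=[\alpha,\beta]$ and integers $\ell,m\ge1$. An \emph{instance} consists of a Hermitian matrix $A\in\C^{n\times n}$ and a matrix $B\in\C^{n\times\ell}$, for some $n$, such that the spectra of $A$ and $A+BB^*$ lie in $\E$. An algorithm knows $f$, $\E$, and $B$, and learns about $A$ through $m$ \emph{queries}. In each query it chooses any $Y\in\C^{n\times\ell}$ and asks for $AY$, or for $(A-\xi I)^{-1}Y$ with a shift $\xi\in\C\setminus\E$ of its choice. The queries and the final estimate of $\tau(f)$ may depend on the previous answers in an arbitrary deterministic way. Let $e_m(f)$ be the infimum, over all algorithms, of the supremum of the error over all instances.

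\begin{theorem}\label{thm:minimax}
For every real, absolutely continuous function $f$ on $\E$,
\[
e_m(f)=\frac\ell2\ \inf_q\ \min_{p\in\Pi_{2m}}\Big\|f'-\frac p{|q|^2}\Big\|_{L^1(\E)},
\]
where $q$ ranges over the complex polynomials of degree at most $m$ without zeros in $\E$. If only products with $A$ are allowed, the formula holds with $q=1$.
\end{theorem}

The proof combines the duality behind Markov's $L$-moment problem~\cite{KN} with a resisting oracle in the style of~\cite{Nemirovsky}. Answering all queries from the center of a symmetric set of inputs is a standard device for treating adaptive algorithms~\cite{TW}. Here the relevant set is that of the spectral shift functions.

\begin{proof}
Given $q$, we write $Q:=q\bar q$.

\emph{Upper bound.} With $\deg q$ solves and $m-\deg q$ products we obtain $g(A)B$ for all $g\in\Pi_m/q$. Inner products then give $B^*r(A)B$ for all $r\in\Pi_{2m}/Q$. These matrices determine $M(z)$ up to $\mathcal O((z-\xi)^j)$ at each zero $\xi$ of $Q$ of multiplicity $j$, and up to $\mathcal O(z^{\deg Q-2m-2})$ at infinity. By~\eqref{eq:h}, they determine $h$ to the same orders. By~\eqref{eq:krein} and~\eqref{eq:annihilate}, they thus determine $\int_\E r\eta\dd x$ for all $r\in\Pi_{2m}/Q$. Return
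\[
\int_\E r\eta\dd x+\frac\ell2\int_\E(f'-r)\dd x
\]
for a best approximation $r$ of $f'$. Since $0\le\eta\le\ell$, the error is $|\int_\E(f'-r)(\eta-\ell/2)\dd x|\le\frac\ell2\|f'-r\|_{L^1(\E)}$.

\emph{Lower bound.} By~\eqref{eq:krein}, both sides of the asserted identity are Lipschitz continuous in $f'\in L^1(\E)$. We may therefore assume that $f$ is a polynomial, say of degree $D$. Fix an algorithm, and set $n:=\ell(D+4m+2)$.

\emph{Step 1: Answering the queries.} Let $\mu_0$ be the measure on $\E$ with density $\frac1\pi\sqrt{(\beta-x)/(x-\alpha)}$. It satisfies
\begin{equation}\label{eq:exp}
1-\int_\E\frac{\mathrm d\mu_0(x)}{z-x}=\exp\Big(-\int_\E\frac{\eta_0(x)}{z-x}\dd x\Big),\qquad\eta_0\equiv\tfrac12,
\end{equation}
as both sides equal $\sqrt{(z-\beta)/(z-\alpha)}$. Let $\mathcal H$ be an infinite-dimensional Hilbert space. Let $T_0$ act on $L^2(\mu_0)^\ell\oplus\mathcal H$ as multiplication by $x$ on the first summand and by $\alpha$ on the second. Choose $B\in\C^{n\times\ell}$ with $B^*B=\mu_0(\E)I$.

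We maintain a subspace $\mathcal V\subseteq\C^n$ that contains the columns of $B$ and of all queries and answers so far, together with a linear isometry
\[
\Phi:\mathcal V\to(\Pi_j/q^{(j)})^\ell\oplus\mathcal H\subseteq L^2(\mu_0)^\ell\oplus\mathcal H.
\]
Here $j$ is the number of queries made, and the zeros of $q^{(j)}$ are the shifts used. Initially, $\Phi$ maps the $i$th column of $B$ to the constant function $1$ in the $i$th copy of $L^2(\mu_0)$. When a query $Y$ arrives, we first add its columns to $\mathcal V$ and map the new orthogonal directions into $\mathcal H$, orthogonally to the previous range of $\Phi$. We then form $Z:=T_0\Phi Y$ or $Z:=(T_0-\xi I)^{-1}\Phi Y$. Its columns lie in $(\Pi_{j+1}/q^{(j+1)})^\ell\oplus\mathcal H$. Using unused directions of $\C^n$, we extend $\Phi$ until its range contains these columns, and we answer $\Phi^{-1}Z$. This is always possible, since $\dim\mathcal V\le(2m+1)\ell$. At the end we set $q:=q^{(m)}$.

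\emph{Step 2: Two extremal measures.} Let $r\in\Pi_{2m}/Q$ be a real best $L^1$ approximation of $f'$. If $r=f'$, there is nothing to prove. Otherwise $f'-r$ has at most $D+2m$ zeros, and by optimality $\chi:=\sign(f'-r)$ annihilates $\Pi_{2m}/Q$. Each of the functions $\eta_\pm:=(1\pm\chi)/2$ is, almost everywhere, the indicator function of at most $D+2m+1$ disjoint intervals $[\lambda_i,\lambda_i']\subseteq\E$. Therefore
\begin{equation}\label{eq:exppm}
\exp\Big(-\int_\E\frac{\eta_\pm(x)}{z-x}\dd x\Big)=\prod_i\frac{z-\lambda_i'}{z-\lambda_i}=1-\int_\E\frac{\mathrm d\mu_\pm(x)}{z-x},
\end{equation}
where $\mu_\pm$ has the mass $(\lambda_i'-\lambda_i)\prod_{k\ne i}\frac{\lambda_i-\lambda_k'}{\lambda_i-\lambda_k}>0$ at $\lambda_i$. By~\eqref{eq:annihilate}, the difference of the exponents in~\eqref{eq:exp} and~\eqref{eq:exppm}, divided by $Q$, is analytic outside $\E$ and $\mathcal O(z^{-2m-2})$. The same then holds for the difference of the exponentials. Using~\eqref{eq:annihilate} again, $\mu_\pm-\mu_0$ annihilates $\Pi_{2m}/Q$. Thus $\mu_0$, $\mu_+$, and $\mu_-$ induce the same inner product on $\Pi_m/q$.

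\emph{Step 3: Two instances with the same answers.} By Step 2, $\Phi$ is also an isometry into $L^2(\mu_\pm)^\ell\oplus\mathcal H$. Let $T_\pm$ be defined on this space like $T_0$. The relations between queries and answers are identities between rational functions and between vectors of $\mathcal H$, so they remain valid for $T_\pm$. By the choice of $n$, the range of $\Phi$ lies in an $n$-dimensional invariant subspace $L^2(\mu_\pm)^\ell\oplus\mathcal H_\pm$ of $T_\pm$. Extend $\Phi$ to a unitary map $\Phi_\pm$ from $\C^n$ onto this subspace and set $A_\pm:=\Phi_\pm^*T_\pm\Phi_\pm$.

Both matrices reproduce all the answers. By~\eqref{eq:exppm}, adding $BB^*$ to $A_\pm$ replaces $\ell$ copies of each eigenvalue $\lambda_i$ by $\lambda_i'$ and leaves the remaining eigenvalues $\alpha$ unchanged. Hence $(A_\pm,B)$ are instances, with trace updates $\ell\int_\E f'\eta_\pm\dd x$. These differ by
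\[
\ell\int_\E f'\chi\dd x=\ell\,\|f'-r\|_{L^1(\E)}.
\]
The algorithm returns the same number for both, so it errs by at least half of this amount on one of them.
\end{proof}

For any admissible $q$, Algorithm~\ref{alg:trace} with $m_1=m_2=m+1$, $q_1=q$, $q_2=\bar q$ uses the $m$ queries from the upper bound and one more product. By Theorem~\ref{thm:conv}, the infimum of its worst-case error over $q$ is at most $2e_m(f)$. Theorem~\ref{thm:minimax} also shows that neither adaptive poles nor vectors outside the rational Krylov subspace improve the worst case.

\subsection{The optimal rate for general convex sets}

For non-Hermitian matrices we consider a more restricted class of methods. For $\delta>0$, let $\Omega_\delta$ be the convex set of those $z$ for which the closed disk with center $z$ and radius $\delta$ lies in $\Omega$.

\begin{proposition}\label{prop:rate}
Let $f$ be analytic on $\Omega$ and $\Omega_\delta\ne\emptyset$. Consider any deterministic rule that estimates $\tau(f)$ for $R=uv^*$ from the vectors $A^ju$, $0\le j\le m_1$, and $(A^*)^jv$, $0\le j\le m_2$. Then, with $N=m_1+m_2$, there is a pair with $W(A)\cup W(A+R)\subseteq\Omega$ for which its error is at least
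\[
\frac\delta2\min_{p\in\Pi_N}\ \max_{z\in\Omega_\delta}|f'(z)-p(z)|.
\]
\end{proposition}

\begin{proof}
Denote the minimum by $\varepsilon$ and assume $\varepsilon>0$. By duality for uniform approximation, there are finitely many $z_i\in\Omega_\delta$ and $c_i\in\C$ with $\sum|c_i|=1$, $\sum c_ip(z_i)=0$ for $p\in\Pi_N$, and $\sum c_if'(z_i)=\varepsilon$. Let $A:=\mathrm{diag}(z_i)$ and choose unit vectors with $u_i\bar v_i=c_i$. For $|t|\le\delta$ we have $W(A+tuv^*)\subseteq\Omega$. The analytic function $t\mapsto\tr f(A+tuv^*)-\tr f(A)$ has derivative $v^*f'(A)u=\varepsilon$ at zero. By Cauchy's estimate, its modulus is at least $\delta\varepsilon$ for some $|t|=\delta$.

Let $P$ be the orthogonal projector onto $\mathcal K_{m_1+1}(A,u)$ and set $A':=PAP+(I-P)A(I-P)$. Since $v^*A^ju=0$ for $j\le N$, the space $\mathcal K_{m_2+1}(A^*,v)$ lies in the kernel of $P$. Hence $(A,tu,v)$ and $(A',tu,v)$ produce the same data. We have $W(A')\subseteq\Omega_\delta$, so the second triple is also admissible. Its trace update is zero, because $A'+tuv^*$ is block triangular with the same diagonal blocks as $A'$.
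\end{proof}

Suppose that $\Omega$ has interior points and that $f$ is not entire. Let $\rho>1$ be the largest number such that $f$ extends analytically to the interior of the level curve $|\varphi|=\rho$ of the exterior conformal map. As $\delta\to0$, the Green functions of $\C\setminus\Omega_\delta$ with pole at infinity converge to that of $\C\setminus\Omega$. The Bernstein--Walsh theorem~\cite{Walsh} and Proposition~\ref{prop:rate} then show that the worst-case errors $\varepsilon_N$ of any such rules satisfy $\limsup\varepsilon_N^{1/N}\ge1/\rho$. By Theorem~\ref{thm:conv}, Algorithm~\ref{alg:trace} with $m_2=0$ and $Q=1$ attains this rate.

\section{Divide-and-conquer methods for the trace}\label{sec:dc}

\subsection{Matrices with low-rank off-diagonal blocks}

Suppose that $A$ has a $2\times2$ block partitioning whose off-diagonal blocks have rank at most $b$, and that the same holds recursively for the diagonal blocks, over $L$ levels. Matrices of bandwidth $b$ and matrices of HSS rank $b$ are of this type. The D\&C method of~\cite[Algorithm 2]{CKM} evaluates the trace directly on the $2^L$ smallest diagonal blocks and adds one trace update for each of the $2^L-1$ partitionings. Let $t_{\rm DC}(f)$ be its output when every update is computed by Algorithm~\ref{alg:trace}, with the same $N$ and $Q$.

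\begin{theorem}\label{thm:dc}
Let $W(A)\subseteq\Omega$, let $Q$ have no zeros in $\Omega$, and let $f$ be analytic on $\Omega$. Then
\[
|\tr f(A)-t_{\rm DC}(f)|\le80\,b\,(2^L-1)\min_{r\in\Pi_{N-1}/Q}\|f'-r\|_{L^1(\partial\Omega)}.
\]
For Hermitian $A$, $\Omega=\E$, and absolutely continuous $f$, the bound holds with $2$ in place of $80$ and $L^1(\E)$ in place of $L^1(\partial\Omega)$.
\end{theorem}

\begin{proof}
The total error is the sum of the errors of the $2^L-1$ updates. Each update has rank at most $2b$ and connects a principal submatrix of $A$ to its block diagonal part. The numerical ranges of both lie in $W(A)$, so Theorem~\ref{thm:conv} applies.
\end{proof}

In comparison, the trace bound in~\cite[Corollary 9]{CKM} is $L$ times~\eqref{eq:old}. It requires symmetry and polynomial Krylov subspaces.

\subsection{Block diagonal splitting for banded matrices}

Let $A$ have bandwidth $b$ and size $n=ks$, where $s=2mb$ and $m\ge1$. Let $D$ be the block diagonal part of $A$ with $k$ blocks of size $s$. For $j=1,\dots,k-1$, let $S_j$ be the principal submatrix of $A$ with indices $js-s/2+1,\dots,js+s/2$, and let $S_j'$ be its block diagonal part with two blocks of size $s/2$. The trace of the output of the splitting method~\cite[Algorithm 3]{CKM} is
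\[
t_{\rm S}(f):=\tr f(D)+\sum_{j=1}^{k-1}\big(\tr f(S_j)-\tr f(S_j')\big).
\]

\begin{theorem}\label{thm:split}
If $W(A)\subseteq\Omega$ and $f$ is analytic on $\Omega$, then
\[
|\tr f(A)-t_{\rm S}(f)|\le\frac{40\,n}m\min_{p\in\Pi_{2m}}\|f'-p\|_{L^1(\partial\Omega)}.
\]
If $A$ is Hermitian with spectrum in $\E$ and $f$ is absolutely continuous on $\E$, then
\[
|\tr f(A)-t_{\rm S}(f)|\le\frac nm\min_{p\in\Pi_{2m}}\|f'-p\|_{L^1(\E)}.
\]
\end{theorem}

\begin{proof}
By~\cite[Theorem 12]{CKM}, we have $t_{\rm S}(g)=\tr g(A)$ for all $g\in\Pi_{2m+1}$. We may therefore subtract a primitive of $p$ from $f$. The error is the difference of two trace updates, one from $D$ to $A$ and one from $\bigoplus_jS_j'$ to $\bigoplus_jS_j$. Each has rank at most $2b(k-1)\le n/m$, and Theorem~\ref{thm:main} gives the first bound. In the Hermitian case, each of the two perturbations has at most $b(k-1)$ eigenvalues of either sign. The two spectral shift functions thus differ by at most $2b(k-1)$, and~\eqref{eq:krein} gives the second bound.
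\end{proof}

\paragraph{Example: the von Neumann entropy.}
Let $f(x)=-x\log x$ and $\E=[0,1]$. Best uniform polynomial approximation of $f$ has an error of exact order $m^{-2}$; see~\cite[Section 7.5]{Timan}. The bound in~\cite[Corollary 13]{CKM} is therefore of order $nm^{-2}$. To evaluate ours, write
\[
f'(x)=-1+\int_0^\infty\Big(\frac1{x+y}-\frac1{1+y}\Big)\dd y.
\]
For $y=(\cosh\theta-1)/2$ we have $|\omega(-y)|=\mathrm e^{-\theta}$. Lemma~\ref{lem:markov} with $Q=1$ and $N=2m+1$ gives
\[
\min_{p\in\Pi_{2m}}\|f'-p\|_{L^1(\E)}\le2\int_0^\infty\artanh\big(\mathrm e^{-(2m+2)\theta}\big)\sinh\theta\dd\theta=\sum_{j\text{ odd}}\frac2{j\,(4j^2(m+1)^2-1)}\le\frac{7\zeta(3)}{16m^2},
\]
where $\zeta(3)=\sum_{j\ge1}j^{-3}$. For every Hermitian banded $A$ as above with spectrum in $[0,1]$, we conclude that
\begin{equation}\label{eq:entropy}
|\tr f(A)-t_{\rm S}(f)|\le\frac{7\zeta(3)}{16}\,\frac n{m^3}.
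\end{equation}

This order is attained by $A_n=\frac14\mathrm{tridiag}(-1,2,-1)$, whose eigenvalues are $\sin^2\frac{i\pi}{2n+2}$, $i=1,\dots,n$. Indeed, for certain constants $c_0,c_1$,
\[
f(\sin^2\theta)=c_0+c_1\cos2\theta-\sum_{j\ge2}\frac{\cos2j\theta}{j(j^2-1)}.
\]
Since $f(0)=f(1)=0$, the trace is a trapezoidal sum, in which only the terms with $j$ divisible by $2n+2$ survive. Hence
\[
\tr f(A_n)=(n+1)c_0-\frac{\zeta(3)}{8(n+1)^2}+\mathcal O(n^{-4}).
\]
Inserting this into $t_{\rm S}(f)=(2k-1)\tr f(A_{2m})-(2k-2)\tr f(A_m)$ gives
\[
\lim_{k\to\infty}\frac{t_{\rm S}(f)-\tr f(A_n)}n=\frac{3\zeta(3)}{32\,m^3}+\mathcal O(m^{-4}).
\]
For this matrix,~\eqref{eq:entropy} asymptotically overestimates the error by the factor $14/3$.

\section{Conclusions}\label{sec:concl}

We have shown that a perturbation changes $\tr f(A)$ by at most an absolute constant times its rank times the variation of $f$ along $\partial\Omega$, for any compact convex set $\Omega$ that contains both numerical ranges and on which $f$ is analytic. This inequality replaces eigenvalue interlacing in the analysis of Krylov and D\&C methods for the trace. It relates their errors to $L^1$ approximation of $f'$, for polynomial and rational Krylov subspaces and without any symmetry assumption. For positive semidefinite updates of Hermitian matrices, the same type of approximation problem gives the exact optimal error of deterministic algorithms.

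We have not determined the best constant in Theorem~\ref{thm:main}, which lies between $1/2$ and $20$. Our lower bounds do not cover randomized algorithms. In the non-Hermitian case, they match the error bounds only at the level of geometric convergence rates.

\end{document}
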